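\documentclass{article}

\usepackage{a4wide}
\usepackage{amsthm,amsfonts,amssymb,amsmath,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\begin{document}

\title{Higher-order Noether's Theorem with Time Delay for Nonsmooth\\
Extremals without the DuBois--Reymond Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a higher-order Noether theorem for isoperimetric variational
problems with time delay that assumes neither the DuBois--Reymond
condition nor any identity for the delayed terms. If the Lagrangian is
smooth in the highest derivatives, the Noether quantity, completed by
memory terms, is constant along every $\mathbb{W}^{m,\infty}$
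Euler--Lagrange extremal with continuous energy. This covers all
$C^m$ extremals, and the continuity is necessary wherever the symmetry
moves time. The proof rests on a Morse--Sard theorem along curves,
whose order of smoothness is optimal. That theorem also gives a meaning
to the memory terms when the highest derivative is nowhere
differentiable. We also treat energies with jumps, arbitrary minimizers
and delayed optimal control problems.
\end{abstract}

\section{Introduction}

Noether's theorem \cite{Noether} turns each symmetry of an action into
a quantity that is constant along the solutions of the Euler--Lagrange
equations. The usual proof differentiates the Lagrangian along the
solution, and so needs one derivative more than the problem provides.
Torres \cite{Torres} exhibited Lipschitz extremals that do not conserve
energy, and recovered the theorem for those extremals that satisfy the
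DuBois--Reymond condition. Problems with time delay were studied in
\cite{FT,FOT}, and Frederico and Lazo \cite{FL} treated higher-order
isoperimetric problems. Their theorem asks two things of an
Euler--Lagrange extremal. One is the DuBois--Reymond condition, which
for time translations is the conservation law itself. The other is an
identity that cancels the delayed terms and involves the derivative of
order $m+1$. Even smooth minimizers can violate both.

Other work has shown that a delay calls for a correction term. Vinter
\cite{Vinter} proved a corrected constancy of the Hamiltonian for
minimizers of control problems with delays in the state. Heredia and
Llosa \cite{HL} obtained Noether quantities with memory integrals for
nonlocal Lagrangians and $C^\infty$ trajectories. Dorodnitsyn, Kozlov
and Meleshko \cite{DKM,DKM2} derived differential-difference Noether
identities for smooth solutions, and pointed out that with a delay the
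variations of $t$ and of $q$ lead to inequivalent equations. Santos,
Martins and Torres \cite{SMT} applied Guinn's reduction \cite{Guinn} to
piecewise smooth extremals. That reduction yields a law summed over the
times $t,t+\tau,\dots$, whose individual terms need not be constant
(Example~\ref{ex:rough}). None of these results covers rough extremals
that are not minimizers, or gives a law local in time when a rough
highest derivative is delayed.

Here we remove both hypotheses of \cite{FL}. We show that the
Euler--Lagrange equations and the mere continuity of the energy imply
the DuBois--Reymond condition and Noether's law, each with its memory
term. No minimality, convexity, nondegeneracy or normality is needed.
To our knowledge this is new even without delay, where it says that
every $C^1$ extremal of a $C^n$ Lagrangian with $n$ degrees of freedom
obeys Noether's law. The order $n$ cannot be lowered.

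The form of the memory terms on smooth trajectories is known
\cite{HL,Vinter}. Our contribution is their meaning and the validity of
the law on nonsmooth extremals. The main tool is an envelope formula
for critical values. Such formulas are classical for minimal values;
see \cite{Pauwels} for a version with definable data. Our proof
combines Yomdin's method of polynomial approximation \cite{Yomdin} with
Kurdyka's decomposition of semialgebraic sets \cite{Kurdyka}. The
memory integral is modelled on the generating families of symplectic
geometry \cite{Hormander}.

Section~\ref{sec:prelim} fixes the problem and states the results we
quote. Section~\ref{sec:main} contains the envelope formula
(Theorem~\ref{thm:env}), the memory integral (Theorem~\ref{thm:int}),
the DuBois--Reymond conditions (Theorems~\ref{thm:DR}
and~\ref{thm:DRsum}) and the main result (Theorem~\ref{thm:N}).
Optimal control is the subject of Section~\ref{sec:OC}. The examples of
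Section~\ref{sec:ex} show the need for the memory terms and for the
smoothness assumptions.

\section{Preliminaries}
\label{sec:prelim}

Let $m,n\ge1$ and $0<\tau<t_2-t_1$. We write $\partial_i$ for the
derivative in the $i$th argument, and
\[
[q](t)=\bigl(t,q(t),\dots,q^{(m)}(t),q(t-\tau),\dots,q^{(m)}(t-\tau)\bigr).
\]
A function is \emph{piecewise absolutely continuous} if its interval of
definition can be cut into finitely many pieces, on each of which it
agrees a.e.\ with an absolutely continuous function on the closed piece.

\begin{problem}[Higher-order isoperimetric problem with time delay \cite{FL}]
\label{pb}
Minimize $\int_{t_1}^{t_2}L[q](t)\,dt$ over
$q\in\mathbb{W}^{m,\infty}([t_1-\tau,t_2],\mathbb{R}^n)$ subject to
\[
\int_{t_1}^{t_2}g[q](t)\,dt=l,\qquad q=\delta\ \text{ on }[t_1-\tau,t_1],
\]
with $q(t_2),\dots,q^{(m-1)}(t_2)$ prescribed. The function $L$ and the
vector function $g$ are of class $C^1$, and $\delta^{(m)}$ is piecewise
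absolutely continuous.
\end{problem}

For multipliers $(\lambda_0,\lambda)\neq0$ put
$F=\lambda_0L-\lambda\cdot g$ and
\[
A_i(t)=\partial_{i+2}F[q](t),\qquad B_i(t)=\partial_{i+m+3}F[q](t),
\qquad 0\le i\le m,\quad t_1\le t\le t_2 .
\]
We set $B_i(t)=0$ for $t>t_2$. With this convention one formula serves
both $[t_1,t_2-\tau]$ and $[t_2-\tau,t_2]$.

\begin{definition}[Extremals and their energy]
An admissible $q$ is an \emph{extremal} if there are Lipschitz
functions $\psi^1,\dots,\psi^m$ on $[t_1,t_2]$ such that, with
$\psi^0=0$, almost everywhere
\begin{equation}
\label{EL}
\dot\psi^{i+1}(t)=A_i(t)+B_i(t+\tau)-\psi^i(t)\quad(0\le i<m),\qquad
\psi^m(t)=A_m(t)+B_m(t+\tau).
\end{equation}
Its \emph{energy}, with the sign used in \cite{FL}, is
$E(t)=F[q](t)-\sum_{j=1}^m\psi^j(t)\cdot q^{(j)}(t)$.
\end{definition}

System \eqref{EL} is the Euler--Lagrange equation in integral form.

\begin{definition}[Invariance up to a gauge term]
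\label{def:inv}
Let $\eta(t,q)$ and $\xi(t,q)$, of class $C^m$, generate the
transformations $\bar t=t+s\eta+o(s)$, $\bar q=q+s\xi+o(s)$. Along $q$
we regard them as functions of $t$ and put
\[
\rho^0=\xi,\qquad \rho^i=\dot\rho^{i-1}-q^{(i)}\dot\eta\quad(1\le i\le m),
\qquad S(t)=\sum_{i=0}^mB_i(t)\cdot\rho^i(t-\tau).
\]
The problem is \emph{invariant} along $q$ if, for an absolutely
continuous gauge term $\Phi=\Phi[q](t)$,
\begin{equation}
\label{inv}
\eta\,\partial_1F[q]+F[q]\,\dot\eta+\sum_{i=0}^mA_i\cdot\rho^i+S=\dot\Phi
\qquad\text{a.e.\ on }[t_1,t_2].
\end{equation}
\end{definition}

Identity \eqref{inv} is the pointwise form of the invariance on all
subintervals computed in \cite{FL}, before the delayed terms are
shifted. The functions $\eta,\rho^0,\dots,\rho^{m-1}$ are Lipschitz,
and $\rho^m$ is bounded. The main theorem of \cite{FL} asserts that
\begin{equation}
\label{C}
C=\sum_{j=1}^m\psi^j\cdot\rho^{j-1}+\eta E-\Phi
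\end{equation}
is constant on $[t_1,t_2-\tau]$ and on $[t_2-\tau,t_2]$ along the
extremals that satisfy there
\begin{equation}
\label{old}
\dot E=\partial_1F[q]\qquad\text{and}\qquad
R(t):=\sum_{i=0}^mB_i(t)\cdot q^{(i+1)}(t-\tau)=0 .
\end{equation}
Example~\ref{ex:shift} shows that a term must be added to $C$ even
under \eqref{old}. We denote by $R_0$ the part of the sum $R$ with
$i<m$. It is defined and bounded for every admissible $q$.

\begin{definition}[Summable jumps]
A function $f$ on $[a,b]$ \emph{has summable jumps} if
\[
f(t)=f^c(t)+\sum_{s<t}\Delta f(s)\qquad\text{a.e.},
\]
where $f^c$ is continuous on $[a,b]$, $\Delta f$ vanishes outside a
countable subset of $(a,b)$, and $\sum_s|\Delta f(s)|<\infty$.
\end{definition}

The decomposition is unique and linear in $f$. The class contains all
piecewise continuous functions and all functions of bounded variation.
For functions of $t$, the words ``continuous'' and ``constant'' are
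understood up to a null set. A $C^1$ function $G(z,w)$ is \emph{of
class $C^d$ in $w$} if its $w$-derivatives up to order $d$ exist and
are jointly continuous. It is \emph{smooth in $w$} if this holds for
all $d$.

We quote two results.

\begin{theorem}[Kurdyka \cite{Kurdyka}]
\label{thm:K}
Every bounded semialgebraic set is a finite union of subsets with the
following property, for some constant $c$: any two points $x,x'$ of one
subset are joined inside it by a path of length at most $c|x-x'|$.
\end{theorem}

\begin{theorem}[Pontryagin's principle; see \cite{IT,VinterBook}]
\label{thm:PMP}
Let $f_0,f_1,f$ and their $x$-derivatives be continuous in $(s,x,u)$,
and let $\mathcal A$ be an affine subspace. Suppose that $(x,u)$
minimizes $\int_0^1f_0\,ds$ among Lipschitz $x$ and bounded measurable
$u$ with $\dot x=f$, $\int_0^1f_1\,ds=l$ and $(x(0),x(1))\in\mathcal A$.
Then there are $\lambda_0\ge0$, $\lambda$ and a Lipschitz function $p$,
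not all zero, with the following properties. For
$\mathcal H=\lambda_0f_0-\lambda\cdot f_1-p\cdot f$ and a.e.\ $s$, one
has $\dot p=\partial_x\mathcal H$, and $u(s)$ minimizes
$\mathcal H(s,x(s),\cdot,p(s))$. Moreover,
$p(0)\cdot y_0=p(1)\cdot y_1$ for all $(y_0,y_1)$ parallel to $\mathcal A$.
\end{theorem}

\section{Higher-order Noether's theorem with memory for nonsmooth
extremals of isoperimetric problems}
\label{sec:main}

\subsection{Critical values along a curve and the memory integral}

Fix $d\ge1$ and let $U=[0,1]^d$. Let $\mathcal P$ be the space of
polynomials on $\mathbb{R}^d$ of degree at most $d$ that vanish at $0$,
with the Euclidean norm of the coefficients.

\begin{lemma}[Near-critical values of polynomials]
\label{lem:poly}
There are $\nu$ and $c_d$, depending only on $d$, such that for each
$\varepsilon\in(0,1]$ the set
\[
Z_\varepsilon=\{(P,y)\in\mathcal P\times U:\ |P|\le1,\ |\nabla P(y)|\le\varepsilon\}
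\]
is a union of $\nu$ sets, on each of which
$|P(y)-\tilde P(\tilde y)|\le c_d\,(|P-\tilde P|+\varepsilon)$.
\end{lemma}

\begin{proof}
The set $X=\{(P,x,\varepsilon):0<\varepsilon\le1,\
(P,x/\varepsilon)\in Z_\varepsilon\}$ is bounded and semialgebraic. The
function $\chi(P,x,\varepsilon)=P(x/\varepsilon)$ is smooth for
$\varepsilon>0$. At a point of $X$, with $y=x/\varepsilon$, its
derivatives in the coefficients of $P$ are monomials in $y$, hence at
most $1$, and
\[
|\partial_x\chi|=|\nabla P(y)|/\varepsilon\le1,\qquad
|\partial_\varepsilon\chi|=|\nabla P(y)\cdot y|/\varepsilon\le\sqrt d .
\]
Integration along paths shows that $\chi$ is Lipschitz on each of the
subsets of $X$ given by Theorem~\ref{thm:K}. Take their slices at a
fixed $\varepsilon$, on which $|x-\tilde x|\le\sqrt d\,\varepsilon$.
\end{proof}

\begin{theorem}[Envelope formula for critical values]
\label{thm:env}
Let $G(z,w)$ be of class $C^1$, and of class $C^d$ in
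$w\in\mathbb{R}^d$. On $[a,b]$, let $z(\cdot)$ be absolutely continuous
and $w(\cdot)$ bounded and measurable, with
$\partial_wG(z(t),w(t))=0$ a.e. If $f(t)=G(z(t),w(t))$ has summable
jumps, then
\[
f^c(\beta)-f^c(\alpha)=\int_\alpha^\beta\partial_zG(z(t),w(t))\cdot\dot z(t)\,dt,
\qquad a\le\alpha\le\beta\le b.
\]
\end{theorem}

\begin{proof}
We work with the representative $f(t)=f^c(t)+\sum_{s<t}\Delta f(s)$.
Let $T\subset(a,b)$ be the set of full measure on which
$f(t)=G(z(t),w(t))$, $\partial_wG(z(t),w(t))=0$ and $\Delta f(t)=0$.

Choose $\omega(r)>0$, with $\omega(r)\to0$ as $r\to0$, as follows. For
$z$ fixed in the convex hull of $z([a,b])$, the function $\partial_zG$
and the $w$-derivatives of $G$ of order $d$ oscillate by at most
$\omega(r)$ on every cube of side $r\le1$ that meets the range of
$w(\cdot)$. Below, $c$ denotes constants independent of $r$, $s$ and $t$.

\emph{Step 1. For small $r$, the set $T$ is a union of at most
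$cr^{-d}$ sets $T_j$ such that}
\begin{equation}
\label{key}
|f(s)-G(z(s),w(t))|\le c\,\omega(r)\bigl(|z(s)-z(t)|+r^d\bigr),
\qquad s,t\in T_j .
\end{equation}
Cover the range of $w(\cdot)$ by at most $cr^{-d}$ cubes $w_0+rU$ that
meet it, and fix one of them. For $y\in U$ put
\[
G_t(y)=G(z(t),w_0+ry)-G(z(t),w_0),
\]
and let $P_t$ be the orthogonal projection of $G_t$ onto $\mathcal P$
in $L^2(U)$. The Taylor polynomial of $G_t$ of degree $d$ at $0$ lies
in $\mathcal P$ and is within $cr^d\omega(r)$ of $G_t$ in $C^1(U)$. The
projection fixes $\mathcal P$ and is bounded from $C^0(U)$ to $C^1(U)$.
Hence
\[
\|G_t-P_t\|_{C^1(U)}\le\varepsilon:=cr^d\omega(r).
\]
Integrating $\partial_zG$ along the segment from $z(t)$ to $z(s)$ gives
\[
\|G_s-G_t\|_{C^0(U)}\le\omega(r)|z(s)-z(t)|,\qquad
|P_s-P_t|\le c\,\omega(r)|z(s)-z(t)|.
\]
For small $r$ we have $\varepsilon\le1$ and $|P_t|\le cr\le1$. If
$t\in T$ and $w(t)=w_0+ry_t$ with $y_t\in U$, then $\nabla G_t(y_t)=0$,
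so $(P_t,y_t)\in Z_\varepsilon$. Sort these $t$ into $\nu$ classes by
Lemma~\ref{lem:poly}. For $s,t$ in one class,
\[
f(s)-G(z(s),w(t))=\bigl[G_s(y_s)-G_t(y_t)\bigr]+\bigl[G_t(y_t)-G_s(y_t)\bigr].
\]
In absolute value, the first bracket is at most
$2\varepsilon+c_d(|P_s-P_t|+\varepsilon)$ and the second is at most
$\omega(r)|z(s)-z(t)|$. This proves \eqref{key}.

\emph{Step 2. The function $f^c$ is absolutely continuous.}
Since $\partial_zG$ is locally bounded, \eqref{key} gives
\[
|f(s)-f(t)|\le c|z(s)-z(t)|+cr^d\omega(r),\qquad s,t\in T_j .
\]
Fix $\alpha<\beta$ and put $s_0=\alpha$. If $s_i<\beta$, some $T_{j_i}$
accumulates at $s_i$ from the right, and we put
$s_{i+1}=\sup\bigl(T_{j_i}\cap(\alpha,\beta)\bigr)>s_i$. The set
$T_{j_i}$ has no point in $(s_{i+1},\beta)$, so no index is chosen
twice. We therefore reach $\beta$ in at most $cr^{-d}$ steps. Either
$s_{i+1}\in T_{j_i}$, and then $f$ is continuous at $s_{i+1}$, or
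$T_{j_i}$ accumulates at $s_{i+1}$ from the left. In both cases
\[
|f(s_{i+1}-)-f(s_i+)|\le c\int_{s_i}^{s_{i+1}}|\dot z|\,dt+cr^d\omega(r).
\]
We add these inequalities and the jumps at the points $s_i$, and let
$r\to0$. This bounds $|f(\beta-)-f(\alpha+)|$ by
$c\int_\alpha^\beta|\dot z|\,dt+\sum_{\alpha<s<\beta}|\Delta f(s)|$. Thus
\[
|f^c(\beta)-f^c(\alpha)|\le c\int_\alpha^\beta|\dot z|\,dt
+2\sum_{\alpha<s<\beta}|\Delta f(s)| .
\]
So $f^c$ has bounded variation, and the measure $|df^c|$ is at most
$c|\dot z|\,dt$ plus a measure carried by a countable set. As $df^c$
has no atoms, $|df^c|\le c|\dot z|\,dt$.

\emph{Step 3. Identification of the derivative.}
A pure jump function has derivative zero a.e., so $\dot f=\dot f^c$ a.e.
Suppose that $\dot f\ne\partial_zG\cdot\dot z$ on a subset of $T$ of
positive measure. For $t$ in this subset, the function
$s\mapsto f(s)-G(z(s),w(t))$ vanishes at $t$ with nonzero derivative.
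Hence, for some $\gamma\in\{1,\frac12,\frac13,\dots\}$ and all $s$ with
$|s-t|<\gamma$,
\begin{equation}
\label{lower}
|f(s)-G(z(s),w(t))|\ge\gamma|s-t|,\qquad |z(s)-z(t)|\le|s-t|/\gamma .
\end{equation}
By countable subadditivity, one $\gamma$ serves all $t$ in a set
$Y\subset T$ of positive outer measure and of diameter less than
$\gamma$. Once $c\,\omega(r)\le\gamma^2/2$, inequalities \eqref{key} and
\eqref{lower} show that each $Y\cap T_j$ has diameter at most
$2cr^d\omega(r)/\gamma$. There are at most $cr^{-d}$ such sets, so the
outer measure of $Y$ is at most $c\,\omega(r)/\gamma$. Letting $r\to0$
gives a contradiction.
\end{proof}

\begin{remark}
For constant $z$ and continuous $f$, the theorem follows from Morse's
theorem on critical values \cite{Morse}. For $d=1$ it is close to
Choquet's theorem that a $C^1$ function in the plane is constant on any
continuous graph of critical points; see \cite{CKZ}.
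\end{remark}

The last term of $R$ is formally $B_m(t)\cdot dq^{(m)}(t-\tau)$. Both
factors may be nowhere differentiable, and a Stieltjes integral need
not exist. Theorem~\ref{thm:env} provides a substitute.

\begin{definition}[Memory integral]
\label{def:int}
Let $B,v:[a,b]\to\mathbb{R}^n$ be bounded and measurable. A
\emph{generating family} for $(B,v)$ consists of a $C^1$ function
$G(z,v,w)$ that is smooth in $(v,w)$, an absolutely continuous
$z(\cdot)$ and a bounded measurable $w(\cdot)$. The variables $z$ and
$w$ have any finite dimensions, possibly zero. We require that
\[
\partial_vG=B,\qquad\partial_wG=0\qquad\text{a.e.\ along }(z,v,w),
\]
and that $f(t)=G(z(t),v(t),w(t))$ have summable jumps. We then put
\[
\int_\alpha^\beta B\circ dv=f^c(\beta)-f^c(\alpha)-\int_\alpha^\beta\partial_zG\cdot\dot z\,dt .
\]
The pair $(B,v)$ is \emph{integrable} if $[a,b]$ can be cut into
finitely many intervals that carry generating families. The integral is
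then defined by additivity.
\end{definition}

\begin{theorem}[The memory integral is intrinsic]
\label{thm:int}
Let $(B,v)$ be integrable. The number $\int_\alpha^\beta B\circ dv$ does
not depend on the generating families. It is therefore determined by
the restrictions of $B$ and $v$ to $[\alpha,\beta]$. Moreover:
\begin{enumerate}
\item[(i)] it equals $\int_\alpha^\beta B\cdot\dot v\,dt$ if $v$ is
piecewise absolutely continuous;
\item[(ii)] it vanishes if $B=0$, and it equals
$[B\cdot v]_\alpha^\beta-\int_\alpha^\beta\dot B\cdot v\,dt$ if $B$ is
absolutely continuous and $v$ is continuous;
\item[(iii)] if a generating family on $[\alpha,\beta]$ has $G\in C^3$,
$z$ Lipschitz and $(v,w)$ H\"older continuous with exponent greater
than $1/3$, then it is the limit of the sums
$\sum_i\frac12\bigl(B(s_i)+B(s_{i+1})\bigr)\cdot\bigl(v(s_{i+1})-v(s_i)\bigr)$
as the mesh of the partition tends to zero.
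\end{enumerate}
\end{theorem}

\begin{proof}
After a common subdivision, consider two families on one interval. The
function
\[
G_1(z_1,v,w_1)-G_2(z_2,v,w_2)
\]
is critical in all the variables $(v,w_1,w_2)$ along the given curves,
because both $v$-derivatives equal $B$. Theorem~\ref{thm:env}, with
parameter $(z_1,z_2)$, says that the two values of the integral agree.

For (i), apply Theorem~\ref{thm:env} on each piece with parameter
$(z,v)$, or the chain rule if $w$ is absent. For (ii), use the family
$G=z\cdot v$ with $z=B$. For (iii), put $x=(z,v,w)$. The trapezoidal
rule gives
\[
f(t)-f(s)=\tfrac12\bigl(\nabla G(x(s))+\nabla G(x(t))\bigr)\cdot(x(t)-x(s))
+O(|x(t)-x(s)|^3).
\]
Sum this over a partition. The total error tends to zero, the $w$-terms
vanish, and the $z$-terms converge to $\int\partial_zG\cdot\dot z\,dt$.
\end{proof}

The integral is continuous in its limits. It assigns no mass to the
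jumps of $v$, which we account for separately.

\subsection{Higher-order DuBois--Reymond conditions with memory}

The next lemma serves both Problem~\ref{pb} and the control problem of
Section~\ref{sec:OC}.

\begin{lemma}[Balance law with time delay]
\label{lem:delay}
Let $h(z,v,v_\tau)$ be of class $C^1$, let $z(\cdot)$ be Lipschitz on
$[t_1,t_2]$, and let $v:[t_1-\tau,t_2]\to\mathbb{R}^n$ be bounded and
measurable. Write $[t]$ for evaluation at $(z(t),v(t),v(t-\tau))$. Put
$B(t)=\partial_{v_\tau}h[t]$ for $t\le t_2$ and $B(t)=0$ for $t>t_2$.
Assume that
\begin{equation}
\label{stat}
\partial_vh[t]+B(t+\tau)=0\qquad\text{a.e.\ on }[t_1,t_2],
\end{equation}
that $f(t)=h[t]$ has summable jumps, and that one of the following holds:
\begin{enumerate}
\item[(h1)] $h$ is smooth in $(v,v_\tau)$;
\item[(h2)] $h$ does not depend on $v_\tau$ and is of class $C^n$ in $v$;
\item[(h3)] $v(\cdot)$ is piecewise absolutely continuous.
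\end{enumerate}
Then
\[
f(t)+\int_t^{t+\tau}B(s)\circ dv(s-\tau)
=\mathrm{const}+\int_{t_1}^t\partial_zh[s]\cdot\dot z(s)\,ds+\sum_{s<t}\Delta f(s).
\]
In case (h1) the pair $(B,v(\cdot-\tau))$ is integrable on
$[t_1,t_2+\tau]$. In cases (h2) and (h3) the integral stands for $0$
and for $\int_t^{t+\tau}B(s)\cdot\dot v(s-\tau)\,ds$, respectively, in
agreement with Theorem~\ref{thm:int}.
\end{lemma}

\begin{proof}
Case (h2) is Theorem~\ref{thm:env}. In case (h3) the function $f$ is
piecewise absolutely continuous, and the chain rule and \eqref{stat} give
\[
\dot f=\partial_zh\cdot\dot z-B(t+\tau)\cdot\dot v(t)+B(t)\cdot\dot v(t-\tau),
\]
which is the claim.

In case (h1), put $D(t)=f^c(t)-\int_{t_1}^t\partial_zh\cdot\dot z\,ds$
and cut $[t_1,t_2]$ at the points $t_2-k\tau$. On the piece $I$ with
right endpoint $t_2-K\tau$, consider
\begin{equation}
\label{tail}
G=\sum_{k=0}^Kh(z_k,w_k,w_{k-1})\qquad\text{along}\quad
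z_k=z(t+k\tau),\quad w_k=v(t+k\tau).
\end{equation}
For $0\le k\le K$, condition \eqref{stat} gives
$\partial_{w_k}G=\partial_vh[t+k\tau]+B(t+(k+1)\tau)=0$. Also
$\partial_{w_{-1}}G=B(t)$, and the value $\sum_kf(t+k\tau)$ of $G$ has
summable jumps. So $G$ generates $(B,v(\cdot-\tau))$ on $I$. On
$[t_2,t_2+\tau]$ this pair is generated by $G=0$. For
$\alpha,\beta\in I$ we obtain
\[
\int_\alpha^\beta B(s)\circ dv(s-\tau)=\sum_{k=0}^K\bigl(D(\beta+k\tau)-D(\alpha+k\tau)\bigr).
\]
The integral from $\alpha+\tau$ to $\beta+\tau$ is the same sum without
the term $k=0$. Subtracting, we see that
$D(t)+\int_t^{t+\tau}B(s)\circ dv(s-\tau)$ is constant on each piece.
Being continuous, it is constant on $[t_1,t_2]$.
\end{proof}

We call $q^{(m)}(t)$ and $q^{(m)}(t-\tau)$ the \emph{highest
derivatives}. For Problem~\ref{pb} the three alternatives read:
\begin{enumerate}
\item[(H1)] $F$ is smooth in the highest derivatives;
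\item[(H2)] $F$ does not depend on $q^{(m)}(t-\tau)$ and is of class
$C^n$ in $q^{(m)}(t)$;
\item[(H3)] $q^{(m)}$ is piecewise absolutely continuous.
\end{enumerate}
The first two impose nothing on $q$. The third is the classical case.

\begin{theorem}[Higher-order DuBois--Reymond condition with memory]
\label{thm:DR}
Let $q$ be an extremal whose energy has summable jumps, and assume one
of (H1)--(H3). Then
\[
M(t)=\int_t^{t+\tau}R_0(s)\,ds+\int_t^{t+\tau}B_m(s)\circ dq^{(m)}(s-\tau)
\]
is well defined and continuous on $[t_1,t_2]$. The value $M(t)$ depends
on $q$ only through its restriction to $[t-\tau,\min(t+\tau,t_2)]$, and
\begin{equation}
\label{DR}
E(t)+M(t)=\mathrm{const}+\int_{t_1}^t\partial_1F[q](s)\,ds+\sum_{s<t}\Delta E(s).
\end{equation}
\end{theorem}

\begin{proof}
Let $v=q^{(m)}$. Let $z$ consist of $t$, the vectors $q^{(i)}(t)$ and
$q^{(i)}(t-\tau)$ with $i<m$, and $\psi^1,\dots,\psi^m$. Then
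$z(\cdot)$ is Lipschitz. Put
\begin{equation}
\label{h}
h(z,v,v_\tau)=F-\sum_{j=1}^{m-1}\psi^j\cdot q^{(j)}-\psi^m\cdot v .
\end{equation}
We have $h[t]=E(t)$ and $B=B_m$, and \eqref{stat} is the last equation
of \eqref{EL}. The other equations of \eqref{EL} give
\begin{equation}
\label{hz}
\begin{split}
\partial_zh\cdot\dot z
&=\partial_1F[q]+R_0(t)+\sum_{i=0}^{m-1}\bigl(A_i-\psi^i-\dot\psi^{i+1}\bigr)\cdot q^{(i+1)}\\
&=\partial_1F[q]+R_0(t)-R_0(t+\tau).
\end{split}
\end{equation}
Lemma~\ref{lem:delay} now yields \eqref{DR}. The family \eqref{tail}
involves the whole future of $q$. By Theorem~\ref{thm:int}, however,
the integral in $M(t)$ depends only on $B_m(s)$ and $q^{(m)}(s-\tau)$
for $t\le s\le t+\tau$.
\end{proof}

For extremals whose energy is too irregular for Theorem~\ref{thm:DR}
there is a summed law, in which no memory integral appears. Cut
$[t_1,t_1+\tau]$ at the point congruent to $t_2$ modulo $\tau$, and at
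the points $t$ for which $t-\tau$ is a break point of $\delta^{(m)}$.
We call the resulting intervals \emph{basic}. For a basic interval $I$,
let $N_I$ be the number of translates $I+k\tau$, $k\ge0$, contained in
$[t_1,t_2]$. Then $N_I\le N:=\lceil(t_2-t_1)/\tau\rceil$. Put
\[
\mathcal E(t)=\sum_{k=0}^{N_I-1}E(t+k\tau),\qquad t\in I .
\]
On $I$ the function $R$ of \eqref{old} is defined and integrable,
because $q(t-\tau)=\delta(t-\tau)$ there.

\begin{theorem}[Summed DuBois--Reymond condition]
\label{thm:DRsum}
The function $\mathcal E$ is absolutely continuous on a basic interval
$I$, with
\begin{equation}
\label{DRsum}
\dot{\mathcal E}(t)=R(t)+\sum_{k=0}^{N_I-1}\partial_1F[q](t+k\tau),
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(a)] $q$ is an extremal, $\mathcal E$ is continuous on $I$, and
$F$ is of class $C^{nN}$ in the highest derivatives;
\item[(b)] $q$ is any extremal, and $F\in C^2$ is a polynomial of
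degree at most two in the highest derivatives;
\item[(c)] $q$ is any minimizer of Problem~\ref{pb}. Here the claim is
that $q$ is an extremal for some $(\lambda_0,\lambda)\ne0$ for which the
conclusion holds on all basic intervals.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $h$ from \eqref{h} and $G=G_I$ from \eqref{tail}, with $K=N_I-1$.
Regard $G$ as a function of $w=(w_0,\dots,w_K)\in\mathbb{R}^{nN_I}$ and
of the parameter $Z=(z_0,\dots,z_K,w_{-1})$. Since
$w_{-1}(t)=\delta^{(m)}(t-\tau)$, the curve $Z(\cdot)$ is absolutely
continuous on $I$. Along an extremal, $G=\mathcal E$ and
$\partial_wG=0$. By \eqref{hz}, the expression $\partial_ZG\cdot\dot Z$
telescopes to the right-hand side of \eqref{DRsum}. Case (a) thus
follows from Theorem~\ref{thm:env}.

In case (b), $G$ is quadratic in $w$. For $s,t$ in a set of full
measure, $\partial_wG$ vanishes at $(Z(s),w(s))$ and at $(Z(t),w(t))$, so
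\[
G(Z(s),w(t))-G(Z(s),w(s))=\tfrac12\,\partial_wG(Z(s),w(t))\cdot(w(t)-w(s))
=O(|Z(s)-Z(t)|).
\]
Hence $\mathcal E(t)-\mathcal E(s)=O(|Z(s)-Z(t)|)$. So $\mathcal E$ is
continuous and (a) applies.

For (c) we use Guinn's reduction \cite{Guinn}. The translates $I+k\tau$
of the basic intervals tile $[t_1,t_2]$. Parametrize each of them
affinely by $[0,1]$. Take the restrictions of $q,\dots,q^{(m-1)}$ to all
these intervals as states, and the restrictions of $q^{(m)}$ as
controls. Each delayed argument is then a state, a control or a given
continuous function. The boundary conditions and the matching of the
states at the junctions are affine constraints, so
Theorem~\ref{thm:PMP} applies, with $\mathcal H=\sum_I|I|\,G_I$.

By transversality, the costates join to form Lipschitz functions
$\psi^j$ on $[t_1,t_2]$. The adjoint equation gives the differential
equations in \eqref{EL}. The minimum condition says that $w(t)$
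minimizes $G_I(Z(t),\cdot)$ for a.e.\ $t\in I$, and this gives the last
equation of \eqref{EL}. If $(\lambda_0,\lambda)$ were zero, \eqref{EL}
would force $\psi^m=\dots=\psi^1=0$, which is excluded.

Finally, let $\Gamma(Z)$ be the minimum of $G_I(Z,\cdot)$ over a closed
ball containing the range of $w(\cdot)$. It is locally Lipschitz, so
$\mathcal E=\Gamma(Z(\cdot))$ is absolutely continuous. For a.e.\ $t$,
the nonnegative function $s\mapsto G_I(Z(s),w(t))-\Gamma(Z(s))$
vanishes at $s=t$ and is differentiable there. Its derivative at $t$ is
therefore zero, and this is \eqref{DRsum}.
\end{proof}

\subsection{Higher-order Noether's symmetry theorem with memory}

\begin{lemma}[Invariance along an extremal]
\label{lem:V}
Let the problem be invariant along an extremal $q$, and let $C$ be
given by \eqref{C}. Then $V=C-\eta E$ is absolutely continuous, and
\begin{equation}
\label{V}
\dot V(t)=S(t+\tau)-S(t)-\eta\,\partial_1F[q]-E\dot\eta .
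\end{equation}
\end{lemma}

\begin{proof}
By \eqref{EL} and the definition of $\rho^j$,
\begin{align*}
\frac{d}{dt}\sum_{j=1}^m\psi^j\cdot\rho^{j-1}
&=\sum_{i=0}^{m-1}\bigl(A_i+B_i(t+\tau)-\psi^i\bigr)\cdot\rho^i
+\sum_{j=1}^m\psi^j\cdot\bigl(\rho^j+q^{(j)}\dot\eta\bigr)\\
&=\sum_{i=0}^mA_i\cdot\rho^i+S(t+\tau)+(F[q]-E)\,\dot\eta .
\end{align*}
Subtracting \eqref{inv} gives \eqref{V}.
\end{proof}

\begin{theorem}[Higher-order Noether's theorem with memory]
\label{thm:N}
Let $q\in\mathbb{W}^{m,\infty}$ be an extremal whose energy has
summable jumps, and assume one of (H1)--(H3). If the problem is
invariant along $q$ in the sense of Definition~\ref{def:inv}, then the
quantity
\[
\widehat C(t)=\sum_{j=1}^m\psi^j\cdot\rho^{j-1}+\eta\,(E+M)-\Phi
-\int_t^{t+\tau}S(s)\,ds-\int_{t_1}^tM(s)\,\dot\eta(s)\,ds
\]
satisfies
\begin{equation}
\label{N}
\widehat C(t)=\mathrm{const}+\sum_{s<t}\eta(s)\,\Delta E(s)\qquad\text{on }[t_1,t_2].
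\end{equation}
Thus $\widehat C$ is constant on a subinterval if and only if
$\eta\,\Delta E=0$ in its interior. In particular, $\widehat C$ is
constant on $[t_1,t_2]$ along every extremal with continuous energy,
and hence along every extremal of class $C^m$.
\end{theorem}

\begin{proof}
By \eqref{DR}, $E+M$ has bounded variation, and $\eta$ is Lipschitz.
The product rule gives
\[
\eta\,(E+M)=\mathrm{const}+\int_{t_1}^t\bigl(\eta\,\partial_1F[q]+(E+M)\dot\eta\bigr)ds
+\sum_{s<t}\eta(s)\,\Delta E(s).
\]
By Lemma~\ref{lem:V},
\[
V=\mathrm{const}+\int_t^{t+\tau}S\,ds-\int_{t_1}^t\bigl(\eta\,\partial_1F[q]+E\dot\eta\bigr)ds .
\]
The sum of these two identities is \eqref{N}.
\end{proof}

\begin{remark}[Continuity of the energy is necessary]
The function $C-\eta E$ is continuous by Lemma~\ref{lem:V}. Hence, if
$C$ plus any continuous correction is constant on an interval where
$\eta\neq0$, then $E$ is continuous there. Continuity is not automatic.
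For the Lagrangian $(\dot q^2-1)^2$ of \cite{Torres}, every measurable
$\dot q$ with values in $\{-1,0,1\}$ gives an extremal, and $E$ is the
indicator function of $\{\dot q=0\}$.
\end{remark}

\begin{remark}[Relation with earlier statements]
Under the hypotheses \eqref{old}, identity \eqref{DR} holds with $M=0$
on each of $[t_1,t_2-\tau]$ and $[t_2-\tau,t_2]$. The proof above then
shows, for $C^1$ data, that $C-\int_t^{t+\tau}S\,ds$ is constant on
each of them. This is the theorem of \cite{FL} with the missing term
restored. If $F$ contains no delayed argument, then $M=S=0$ and
$\widehat C=C$. Case (H2) then replaces the DuBois--Reymond hypothesis
of \cite{Torres} by the continuity of $E$.
\end{remark}

\begin{remark}[Symmetries that preserve the delay]
The last integral in $\widehat C$ vanishes for constant $\eta$. Suppose,
more generally, that $\eta$ is $\tau$-periodic along $q$, and extend it
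periodically. Write $M(t)=\mu(t+\tau)-\mu(t)$, where $\mu(t)$ is given
by the integrals defining $M$, taken over $[t_1,t]$. Then
\[
\int_{t_1}^tM\dot\eta\,ds=\mathrm{const}+\int_t^{t+\tau}\bigl(\mu(s)-\mu(t)\bigr)\dot\eta(s)\,ds .
\]
So, up to a constant, all the memory terms involve only the window
$[t-\tau,t+\tau]$.
\end{remark}

\begin{corollary}[Summed Noether's law]
\label{cor:sum}
Let the problem be invariant along $q$, with $\eta$ being
$\tau$-periodic along $q$. In each of the cases (a)--(c) of
Theorem~\ref{thm:DRsum}, the quantity
\[
\sum_{k=0}^{N_I-1}C(t+k\tau)+\int_{t_1}^t\bigl(S(s)-\eta(s)R(s)\bigr)ds
\]
is constant on the basic interval $I$.
\end{corollary}

\begin{proof}
The sum equals $\eta\,\mathcal E+\sum_kV(t+k\tau)$, which is absolutely
continuous on $I$. By \eqref{DRsum}, \eqref{V} and $S(t+N_I\tau)=0$, its
derivative is $\eta R-S$.
\end{proof}

\section{Noether's theorem with memory for isoperimetric optimal control problems}
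\label{sec:OC}

We turn to the control problem of \cite{FL}: minimize
$\int_{t_1}^{t_2}L\,dt$ subject to $\dot q=\varphi$ and
$\int_{t_1}^{t_2}g\,dt=l$, with a given history. Now $L$, $g$ and
$\varphi$ are $C^1$ functions of $(t,q(t),u(t),q(t-\tau),u(t-\tau))$,
and $u(t)\in\mathbb{R}^d$. Put
$H=\lambda_0L-\lambda\cdot g+p\cdot\varphi$, with $p$ as sixth argument.
We write $[t]$ for evaluation along $(q,u,p)$, and set
$\partial_4H[t]=0$ and $\partial_5H[t]=0$ for $t>t_2$.

\begin{definition}[Stationary extremals and invariance]
A \emph{stationary extremal} is a triple $(q,u,p)$, with $q$ Lipschitz
and $u$ bounded and measurable on $[t_1-\tau,t_2]$ and $p$ Lipschitz on
$[t_1,t_2]$, such that a.e.\ on $[t_1,t_2]$
\begin{equation}
\label{Ham}
\dot q=\partial_6H[t],\qquad
\dot p=-\partial_2H[t]-\partial_4H[t+\tau],\qquad
\partial_3H[t]+\partial_5H[t+\tau]=0 .
\end{equation}
Let the continuous functions $\eta,\xi,\varrho,\varsigma$ of $(t,q,u)$
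generate transformations of $t,q,u,p$. Assume that $\eta$ and $\xi$ are
absolutely continuous along the extremal; this is automatic if they are
$C^1$ and independent of $u$. Put
$S(t)=\partial_4H[t]\cdot\xi(t-\tau)+\partial_5H[t]\cdot\varrho(t-\tau)$.
The problem is \emph{invariant} if $H\,dt-p\cdot dq$ is unchanged to
first order, that is, if a.e.
\begin{equation}
\label{invH}
\eta\,\partial_1H+\partial_2H\cdot\xi+\partial_3H\cdot\varrho+S
+(\partial_6H-\dot q)\cdot\varsigma+H\dot\eta-p\cdot\dot\xi=0 .
\end{equation}
\end{definition}

No minimum condition is imposed. The Pontryagin extremals of \cite{FL}
are stationary extremals with continuous control.

\begin{theorem}[Noether's theorem with memory in Hamiltonian form]
\label{thm:OC}
Let $(q,u,p)$ be a stationary extremal along which the problem is
invariant and $H[t]$ has summable jumps. Assume one of the following:
$H$ is smooth in $(u(t),u(t-\tau))$; $H$ is independent of $u(t-\tau)$
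and of class $C^d$ in $u(t)$; or $u$ is piecewise absolutely continuous.
Then
\[
M(t)=\int_t^{t+\tau}\partial_4H[s]\cdot\dot q(s-\tau)\,ds
+\int_t^{t+\tau}\partial_5H[s]\circ du(s-\tau)
\]
is well defined, and
\[
\eta\,(H+M)-p\cdot\xi-\int_t^{t+\tau}S\,ds-\int_{t_1}^tM\dot\eta\,ds
=\mathrm{const}+\sum_{s<t}\eta(s)\,\Delta H(s).
\]
In particular, the left-hand side is constant whenever $u$ is continuous.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:delay}, with $d$ in place of $n$, to $h=H$, $v=u$
and $z=(t,q(t),q(t-\tau),p(t))$. By \eqref{Ham}, condition \eqref{stat}
holds and
\[
\partial_zh\cdot\dot z=\partial_1H[t]+\partial_4H[t]\cdot\dot q(t-\tau)
-\partial_4H[t+\tau]\cdot\dot q(t).
\]
This gives \eqref{DR} with $H$ in place of both $E$ and $F$. For
$V=-p\cdot\xi$, equations \eqref{Ham} and \eqref{invH} give
\[
\dot V=\partial_4H[t+\tau]\cdot\xi-\partial_3H\cdot\varrho-S(t)-\eta\,\partial_1H-H\dot\eta
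=S(t+\tau)-S(t)-\eta\,\partial_1H-H\dot\eta ,
\]
which is \eqref{V}. The proof of Theorem~\ref{thm:N} uses only
\eqref{DR} and \eqref{V}, so it applies without change.
\end{proof}

\section{Illustrative examples}
\label{sec:ex}

In all the examples $t_1=0$, $\tau=1$, $\delta=0$, $g=q(t)$ and
$(\lambda_0,\lambda)=(1,0)$. The value $l$ and the terminal data are
those of the function $q$ that we exhibit.

\begin{example}[A memory term is needed even under \eqref{old}]
\label{ex:shift}
Let $m=n=1$, $t_2=2$ and
\[
L=\tfrac12\dot q(t)^2+q(t)-q(t-1),\qquad q(t)=\tfrac12\max(t-1,0)^2 .
\]
Here $A_0=1$, $B_0=-1$, $A_1=\dot q$ and $B_1=0$ on $[0,2]$. Thus
\eqref{EL} holds with $\psi^1=\dot q$, and $q$ is a minimizer by
convexity. We have $E=0$ and $R=-\dot q(t-1)=0$, so \eqref{old} holds.
The problem is invariant with $\xi=1$ and $\eta=\Phi=0$. The quantity
$C=\dot q$ is not constant on $[1,2]$, whereas
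$\widehat C=\dot q+\min(1,2-t)=1$ on $[0,2]$.
\end{example}

\begin{example}[A minimizer with nowhere differentiable velocity]
\label{ex:rough}
Let $m=n=1$, $t_2=2$ and $L=\frac12\dot q(t)^2-\dot q(t)\dot q(t-1)$.
The action equals $\frac12\int_0^1(\dot q(t+1)-\dot q(t))^2dt$. Let
$\theta\not\equiv0$ be continuous and $1$-periodic with $\theta(0)=0$,
and let $\dot q=\theta$ on $[0,2]$. Then $q$ is a $C^1$ minimizer, with
$\psi^1=0$, $B_1=-\theta$ and
\[
E=\tfrac12\theta^2\ \text{ on }[0,1],\qquad E=-\tfrac12\theta^2\ \text{ on }[1,2].
\]
Both conditions in \eqref{old} fail, even if $q$ is smooth. If $\theta$
is nowhere differentiable, $R$ is not defined on $[1,2]$.

The memory integral vanishes over $[0,1]$ by Theorem~\ref{thm:int}(i).
Over $[1,2]$ it can be computed from the family $G=-v^2/2$. Hence
$M=-\frac12\theta^2$ on $[0,1]$ and $M=\frac12\theta^2$ on $[1,2]$. For
$\eta=1$ and $\xi=\Phi=0$ we get $\widehat C=E+M=0$, in agreement with
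Theorem~\ref{thm:N}. If $\theta$ is only bounded, measurable and
periodic, $q$ is still a minimizer, and $E$ need not have summable
jumps. The summed law survives, since $\mathcal E=0$.
\end{example}

\begin{example}[The finite orders of smoothness are optimal]
\label{ex:sharp}
Let $d\ge2$, $0<\alpha<1$ and $\beta=2^{-d/(d-1+\alpha)}<1/2$. For a
sequence $a=(a_j)_{j\ge1}$ of zeros and ones and for $0\le i<d$, put
\[
x_i(a)=2i+\sum_{j\ge1}a_j\beta^j,\qquad
W(x_i(a))=2^i\sum_{j\ge1}a_j2^{-dj}.
\]
If $a$ and $a'$ first differ at the index $j$, then
\[
|x_i(a)-x_i(a')|\ge\frac{1-2\beta}{1-\beta}\,\beta^j,\qquad
|W(x_i(a))-W(x_i(a'))|\le2^{d}\,2^{-dj}.
\]
Hence $|W(x)-W(x')|\le c|x-x'|^{d-1+\alpha}$ on the compact set $X$ of
all the points $x_i(a)$. By Whitney's extension theorem
\cite[Ch.~VI]{Stein}, a function with this property extends to
$W\in C^{d-1,\alpha}(\mathbb{R})$ with $W'=\dots=W^{(d-1)}=0$ on $X$.

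For $t\in(0,1)$ with binary digits $b_1,b_2,\dots$, let
$v_i(t)=x_i\bigl((b_{dj-i})_{j\ge1}\bigr)$. These functions are bounded
and measurable, and
\[
W'(v_i(t))=0,\qquad \sum_{i=0}^{d-1}W(v_i(t))=t .
\]
So Theorem~\ref{thm:env} fails for the class $C^{d-1,\alpha}$.

Now take any $m$ and $L=\sum_{j=1}^nW\bigl(q_j^{(m)}(t)\bigr)$. Every
admissible $q$ with $q^{(m)}(t)\in X^n$ for a.e.\ $t>0$ is an extremal,
with $\psi^j=0$, $E=L[q]$ and $R=0$.

If $d=n$, let the components of $q^{(m)}(t)$ be the functions
$v_i(t/t_2)$. Then $E=t/t_2$ is continuous and not constant. So $C^n$
cannot be replaced by $C^{n-1,\alpha}$ in (H2). For the class
$C^{n-1}$, Whitney's critical arc \cite{Whitney} gives in the same way
a counterexample with $q^{(m)}$ continuous on $[0,t_2]$.

If $d=nN$ and $t_2=N\ge2$, let the $d$ functions $q_j^{(m)}(t+k)$, with
$1\le j\le n$, $0\le k<N$ and $0<t<1$, be the functions $v_i(t)$. Then
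$\mathcal E(t)=t$, while the right-hand side of \eqref{DRsum} is zero.
So $C^{nN}$ cannot be replaced by $C^{nN-1,\alpha}$ in
Theorem~\ref{thm:DRsum}(a) or in Corollary~\ref{cor:sum}. We make no
claim of optimality for (H1).
\end{example}

\end{document}
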